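# Learning Nonlinear Dirichlet Mixtures from a Single Channel: Identifiability and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-nonlinear mixtures of simplex-valued sources are usually identified through linear relations among the channels, which requires at least as many channels as sources. Yang, Fu, Sidiropoulos and Huang also assume that the sources are Dirichlet, but they use only the fact that the sources fill the simplex. We ask how many channels are needed if that assumption is used in full. One is enough: the distribution of a single channel determines the number of sources, their Dirichlet parameters, and that channel's mixing coefficients and distortion. This holds whenever the order of smoothness of the distortion is at least one and at least the sum of the Dirichlet parameters, and the latter threshold is sharp. Two channels suffice with no smoothness at all. For sparse Dirichlet sources we give a one-channel algorithm, whose rate is minimax optimal when the Dirichlet parameters are equal.

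## I. Introduction

In hyperspectral unmixing and related tasks, a data vector is a convex combination of $r$ signatures, recorded by $M$ sensors with unknown nonlinear responses. Yang et al. [1] model this as $x=\phi(As)$, where $s$ is Dirichlet and $\phi$ acts element-wise. They remove $\phi$ by learning functions with $\sum_i f_i(x_i)=1$, assuming $M\ge r$ and a convexity condition.

Lyu and Fu [2] removed the convexity condition for generic $A$ and gave a finite-sample bound. They later replaced the simplex structure by a null-space condition [3]. All these methods need redundant channels. If $M<r$, then $As$ generically fills an open subset of $\mathbb R^M$, and the sum-to-one equation has only constant solutions. To our knowledge, no published guarantee for this model covers that case.

Some neighboring models are known to be identifiable without redundancy. Theis and Amari [4] treat overcomplete post-nonlinear mixtures with at most $M-1$ sources active at a time. This excludes both $M=1$ and Dirichlet sources, which are all active. Bounded independent sources can be separated using the straight edges of the scatter plot [5], [6]. *Linear* Dirichlet mixtures are identifiable without rank conditions [8], [9], through a moment identity of [7], but an unknown distortion destroys the moments.

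The Dirichlet assumption in [1] serves only to make the samples cover the simplex. This suggests a question: *how many channels does the model need when that assumption is actually used?* One channel looks hopeless, since a monotone function can turn any continuous distribution on an interval into any other. However, it cannot always do so smoothly.

**Contributions.** Let $\theta$ be the sum of the Dirichlet parameters.

1. **One channel.** Among $C^\beta$ distortions with nonvanishing derivative, every model with $\theta\le\beta$ is identifiable. This includes $M=1$ with $r$ unknown and arbitrarily large. The statement fails for every $\theta>\beta$.
2. **Two channels.** Among merely continuous invertible distortions, the model is identifiable if and only if the columns of $A$ are not collinear.
3. **Algorithm and rate.** For sparse sources we estimate all the unknowns from $N$ scalar observations. We also prove a lower bound, which matches for symmetric Dirichlet laws.

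**Notation.** The probability simplex in $\mathbb R^r$ is $\Delta_r$, and $[r]=\{1,\dots,r\}$. For noninteger $\beta$, $C^\beta$ is the Hölder class. We write $u\asymp v$ if $u/v$ lies between positive constants. Tildes mark the parameters of a competing model.

## II. Preliminaries

The law $\mathrm{Dir}(\mu)$ on $\Delta_r$ has density proportional to $\prod_j s_j^{\mu_j-1}$, where all $\mu_j>0$. Put
$$\theta=\sum_j\mu_j,\qquad \gamma_j=\theta-\mu_j .$$
The *exponents* $\gamma_j$ determine $\mu$, because
$$\theta=\frac1{r-1}\sum_j\gamma_j,\qquad \mu_j=\theta-\gamma_j. \tag{1}$$

For $a\in\mathbb R^r$, the variable $a^{\mathsf T}s$ is called a Dirichlet mean, and the entries $a_j$ are its *knots*. Its density is a generalized B-spline [7], [10]. The lemma below records the classical loss of smoothness at the knots. We prove it in the appendix because we need a weighted form.

**Definition 1 (Regularity).** $\operatorname{reg}(F,t)=\sup\{\alpha: F\text{ is }C^\alpha\text{ near }t\}$.

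**Lemma 1.** *Let $\nu(ds)=w(s)\prod_j s_j^{\mu_j-1}ds$ on $\Delta_r$, where $w\ge0$ is $C^\infty$ on the closed simplex. Let $a$ be nonconstant and let $F(t)=\nu\{a^{\mathsf T}s\le t\}$.*

*(a) $F$ is $C^\infty$ away from the knots. If $w>0$, its density is locally bounded away from zero on $(\min a,\max a)$.*

*(b) Let $t$ be a knot and $J=\{j:a_j=t\}$. If $w$ is not identically zero on the face spanned by the vertices in $J$, then $\operatorname{reg}(F,t)=\sum_{l\notin J}\mu_l$.*

*(c) If $w>0$ and $a_1$ is the unique smallest entry of $a$, then $F(a_1+t)=t^{\gamma_1}H(t)$ for small $t\ge0$, with $H\in C^\infty$ and $H(0)>0$. The symmetric statement holds at a unique largest entry.*

## III. The nonlinear Dirichlet mixture model

### A. The model

We observe
$$x=\phi(As),\qquad \phi=[\phi_1,\dots,\phi_M]^{\mathsf T},\quad A\in\mathbb R^{M\times r},\quad M\ge1,\ r\ge2, \tag{2}$$
under the following assumptions.

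- **(A1)** Each $\phi_i$ is continuous and strictly monotone on $I_i$, the closed interval spanned by row $i$ of $A$.
- **(A2)** The entries within each row of $A$ are distinct.
- **(A3)** $s\sim\mathrm{Dir}(\mu)$.

All of $r,\mu,A,\phi$ are unknown. Call this class of models $\mathcal M_0$. For $1\le\beta\le\infty$, let $\mathcal M_\beta$ be the subclass in which each $\phi_i$ extends to a $C^\beta$ function with nonvanishing derivative on a neighborhood of $I_i$.

**Definition 2 (Identifiability).** Two models are *equivalent* if $\tilde r=r$ and, after a permutation of the sources,
$$\tilde\mu=\mu,\qquad \tilde A=DA+b\mathbf 1^{\mathsf T},\qquad \tilde\phi_i(d_it+b_i)=\phi_i(t),$$
for some vector $b$ and nonsingular $D=\mathrm{diag}(d_i)$. A model is *identifiable* in a class if every member of the class with the same law of $x$ is equivalent to it.

### B. Quantile equations on a simplex

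A smooth distortion moves the singularities of a distribution but does not remove them. An increasing distortion also preserves the probability to the left of each singularity. We show that these probabilities determine where the knots were before the distortion.

Normalize the extreme knots by setting $\mathcal A=\{b\in[0,1]^r:b_1=0,\ b_r=1\}$. Let $F_{b,\mu}$ be the distribution function of $b^{\mathsf T}s$, and define the *levels*
$$q_j(b,\mu)=F_{b,\mu}(b_j),\qquad 1<j<r .$$

**Lemma 2.** *Fix $r\ge3$ and $\mu$.*

*(a) If $a\in\mathcal A$ and $0<a_j<1$ for $1<j<r$, there is $\kappa>0$ such that*
$$\|q(b,\mu)-q(a,\mu)\|_\infty\ge\kappa\|b-a\|_\infty\qquad\text{for all }b\in\mathcal A .$$

*(b) For every $\hat q\in(0,1)^{r-2}$, the equation $q(b,\mu)=\hat q$ has exactly one solution in $\mathcal A$. The simultaneous updates*
$$b_j\leftarrow F_{b,\mu}^{-1}(\hat q_j),\qquad 1<j<r, \tag{3}$$
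*converge to it from every starting point in $\mathcal A$.*

The proof is a maximum principle, of the kind used to invert demand systems [11]. It is given in the appendix, as are all the other proofs.

### C. Identification from one channel

**Theorem 1 (Main result).** *Let $1\le\beta\le\infty$.*

*(a) Every model in $\mathcal M_\beta$ with $\theta\le\beta$ is identifiable in $\mathcal M_\beta$. In particular, this holds for $M=1$.*

*(b) Let $M=1$, $r\ge3$ and $\theta>\beta$. Take a model in $\mathcal M_\beta$ with $a_1<\dots<a_r$ and $\mu_j<\theta-\beta$ for $1<j<r$. Then for every $\tilde a_1<\dots<\tilde a_r$, some model in $\mathcal M_\beta$ with knots $\tilde a$ and the same $\mu$ has the same law.*

Part (a) places no bound on the competitor's $\tilde r$ or $\tilde\theta$. For $C^\infty$ distortions it covers every Dirichlet law. Part (b) shows that beyond the threshold, the data may reveal nothing about the knots except their order, even when $r$ and $\mu$ are known.

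**Remark 1.** The proof identifies each $\phi_i$ from the marginal law of $x_i$ alone. Sensors can therefore be calibrated separately, from unpaired samples. Condition (A2) is not needed for this, provided the row is nonconstant: sources with equal entries merge into one Dirichlet component, and $\theta$ is unchanged.

**Remark 2.** The condition on the derivative cannot be dropped, since $t\mapsto t^2$ carries $\mathrm{Beta}(2,1)$ to $\mathrm{Beta}(1,1)$. The Dirichlet form also matters. If the density could be multiplied by an unknown smooth positive factor $\omega(a^{\mathsf T}s)$, that factor would absorb any $C^\infty$ diffeomorphism equal to the identity near the knots.

### D. Identification without smoothness

A second channel removes the need for smooth distortions and for the exact Dirichlet form.

**Theorem 2.** *A model is identifiable in $\mathcal M_0$ if and only if the columns of $A$ are not collinear. The "if" part remains true when, in both models, the Dirichlet density is multiplied by an unknown positive $C^\infty$ function on the closed simplex.*

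Thus the copula of two channels with non-collinear columns determines those columns, up to the ambiguities of Definition 2. This includes columns inside the convex hull of the others, which leave no trace on the support.

For $r\ge3$, Theorems 1 and 2 answer our question. To handle every $\mu$ with sum $\theta$, **one channel suffices if $\theta\le\beta$, and otherwise exactly two are needed**, however large $r$ is.

**Remark 3.** These results identify the model. Recovering each individual $s$ requires affinely independent columns, so $M\ge r-1$. In that case $s$ is obtained by solving a linear system, with no volume minimization step.

### E. Learning algorithm

Let $M=1$ and normalize so that $0=a_1<\dots<a_r=1$ and $\phi$ is increasing. We consider the *sparse regime*, in which all $\gamma_j<1$. It includes every $\mu$ with $\theta\le1$. In this regime the samples cluster around the points $\phi(a_j)$.

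**Algorithm 1: One-channel mixture recovery**

*Input:* the sorted samples $x_{(1)}\le\dots\le x_{(N)}$, with empirical distribution function $\hat G$. Put $n=\lceil\log^2N\rceil$ and $D_i=x_{(i+n)}-x_{(i)}$.

1. Flag each $i\le N-n$ with $D_i\le n/(N\log N)$. Split the flagged indices into groups at gaps longer than $N/\log\log N$, and let $\hat r$ be the number of groups.
2. Let $i_j$ minimize $D_i$ in group $j$. Set $\hat x_j=x_{(i_j)}$ and $\hat q_j=i_j/N$.
3. Let $m_j(h)$ be the fraction of samples within distance $h$ of $\hat x_j$. Take the smallest $h\in2^{\mathbb Z}$ with $Nh^2m_j(h)\ge1$, and set
$$\hat\gamma_j=\log_2\frac{2m_j(2h)-m_j(4h)}{2m_j(h)-m_j(2h)} .$$
4. Compute $\hat\mu$ from (1). Compute $\hat a$ as the limit of (3), run with $\hat\mu$.
5. Return $\hat r$, $\hat\mu$, $\hat a$ and $\hat f=F_{\hat a,\hat\mu}^{-1}\circ\hat G$.

If a step is undefined, the output is arbitrary.

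**Theorem 3.** *Take $N$ independent samples from a normalized one-channel model in $\mathcal M_2$ with $r\ge3$ and $\gamma_{\max}<1$.*

*(a) With probability tending to one, $\hat r=r$. Moreover,*
$$\|\hat\mu-\mu\|_\infty+\|\hat a-a\|_\infty+\|\hat f-\phi^{-1}\|_\infty=O_P\big(N^{-1/(2+\gamma_{\max})}\big).$$
*If $\mu$ is known and is used in place of $\hat\mu$, the error is $O_P(N^{-1/2})$.*

*(b) There are constants $c,C>0$, depending on $(a,\mu)$, with the following property. Let $\mathcal P_N$ consist of the models in $\mathcal M_2$ with knots $a$, Dirichlet parameter within $N^{-1/3}$ of $\mu$, and distortion satisfying $1/2\le\phi'\le2$ and $|\phi''|\le C$. For large $N$, every estimator of $\phi^{-1}$ has uniform error at least*
$$cN^{-1/(2+\gamma_{\min})}$$
*with probability at least $1/4$ under some model in $\mathcal P_N$. The same holds for estimators of the Dirichlet parameter.*

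*The bound in (a) holds uniformly over $\mathcal P_N$. Hence, when all $\gamma_j$ equal $\gamma$, the local minimax rate is $N^{-1/(2+\gamma)}$.*

The balance of bias and variance in step 3, and the use of a local perturbation for the lower bound, follow the theory of tail-index estimation [12]. The $N^{-1/4}$ bounds of [2], [3] concern many channels and a different loss, so the rates are not directly comparable.

## IV. Examples

### A. Three uniform sources

Let $\mu=(1,1,1)$ and $a=(0,c,1)$, and let $\phi$ be an increasing $C^3$ diffeomorphism. Then $F(t)=t^2/c$ on $[0,c]$, so $q_2=c$. The observed density has exactly one interior corner, and *the middle mixing coefficient equals the probability to the left of that corner*. With $G$ the distribution function of $x$,
$$\phi^{-1}(x)=\begin{cases}\sqrt{c\,G(x)},&G(x)\le c,\\ 1-\sqrt{(1-c)(1-G(x))},&G(x)>c.\end{cases}$$

### B. The synthetic setting of Yang et al.

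The parameter estimation experiment in [1] has $M=10$, $r=4$ and $\mu_j=0.1$, so $\theta=0.4$ and $\gamma_j=0.3$. Its five distortions are smooth and have positive derivative on $[0,\infty)$. By Theorem 1, each of the ten channels alone determines $r$, $\mu$, and its own knots and distortion. By Theorem 3, the optimal one-channel rate is $N^{-10/23}$.

## V. Conclusion

The Dirichlet assumption makes channel redundancy unnecessary for identifying the model. The orders of the singularities of one histogram give the source law, and their quantile levels give the mixing coefficients. When the distortion is rough enough to hide the singularities, a second channel restores identifiability.

Our results concern noiseless data, and we report no numerical experiments. We have not determined the exact rate for unequal $\gamma_j$, or any rate outside the sparse regime.

## Appendix: Proofs

Throughout the appendix, "smooth" means $C^\infty$.

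Let $\nu$ be as in Lemma 1, and let the columns of $B\in\mathbb R^{m\times r}$ affinely span $\mathbb R^m$. Call $s\in\Delta_r$ *regular* if the columns indexed by $\{j:s_j>0\}$ already span $\mathbb R^m$ affinely.

**Fact 1.** *Suppose every $s\in\operatorname{supp}\nu$ with $Bs=y_0$ is regular. Then the image of $\nu$ under $B$ has a density near $y_0$ that is jointly smooth in $y$ and $\mu$. Also, if $w>0$, the density is locally bounded away from zero throughout $\operatorname{int}(B\Delta_r)$.*

*Proof.* Near a regular point with support $J$, use as affine coordinates $y=Bs$, the variables $u=(s_l)_{l\notin J}$, and $|J|-1-m$ further variables $z$. Locally the simplex is $\{u\ge0\}$. A finite partition of unity therefore writes the density near $y_0$ as a sum of integrals
$$\int_{u\ge0}\omega(y,z,u;\mu)\prod_{l\notin J}u_l^{\mu_l-1}\,dz\,du,$$
with $\omega$ smooth and compactly supported in $(y,z,u)$. These can be differentiated under the integral sign.

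Every interior point of $B\Delta_r$ is the image of an interior point of $\Delta_r$. A small bump around the latter contributes a continuous density that is positive at the former. ∎

### Proof of Lemma 1

Part (a) is Fact 1 with $m=1$.

For (b), translate so that $t=0$. Put $u=(s_l)_{l\notin J}$, $|u|=\sum_l u_l$ and $\gamma=\sum_{l\notin J}\mu_l$. Every point with $a^{\mathsf T}s=0$ and $u\ne0$ is regular. By Fact 1, multiplying $w$ by a smooth cutoff that equals one near $u=0$ and is supported in $|u|<1/2$ changes $F$ by a function smooth near $0$. Call the resulting distribution function $F_0$.

Write $(s_j)_{j\in J}=(1-|u|)v$ and integrate out $v$. The Fourier transform of $dF_0$ becomes
$$\Phi(\xi)=\int_{u\ge0}e^{i\xi\sum a_lu_l}\,W(u)\prod_{l\notin J}u_l^{\mu_l-1}\,du,\qquad W\in C_c^\infty,\quad W(0)>0 .$$
Write $W(u)=e^{-|u|}\int e^{i\zeta^{\mathsf T}u}V(\zeta)\,d\zeta$, with $V$ a Schwartz function. Then
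$$\Phi(\xi)=\int V(\zeta)\prod_{l\notin J}\Gamma(\mu_l)\,(1-i\zeta_l-i\xi a_l)^{-\mu_l}\,d\zeta .$$
Since $|\xi a_l|\le(1+|\zeta_l|)\,|1-i\zeta_l-i\xi a_l|$, dominated convergence gives
$$\lim_{\xi\to+\infty}\xi^\gamma\Phi(\xi)=W(0)\prod_{l\notin J}\Gamma(\mu_l)(-ia_l)^{-\mu_l}\ne0. \tag{4}$$
For $\alpha<\gamma$, the function $|\xi|^{\alpha-1}|\Phi(\xi)|$ is integrable at infinity. Fourier inversion then gives $F_0\in C^\alpha$.

Conversely, suppose $F_0$ is $C^\alpha$ near $0$. As $F_0$ is bounded, its Taylor polynomial $P$ satisfies $|F_0(t)-P(t)|\le C|t|^\alpha$ on all of $\mathbb R$. Let $\psi(t)=\int e^{i\xi t}\chi(\xi)\,d\xi$, where $0\le\chi\in C_c^\infty(1,2)$ is nonzero. All moments of $\psi'$ vanish, so as $R\to\infty$,
$$\int\chi(\xi)\Phi(R\xi)\,d\xi=\int\psi(Rt)\,dF_0(t)=-\int\psi'(t)\,(F_0-P)(t/R)\,dt=O(R^{-\alpha}).$$
By (4), the left side is asymptotic to a nonzero multiple of $R^{-\gamma}$. Hence $\alpha\le\gamma$.

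For (c), take $a_1=0$ and $J=\{1\}$. For small $t$, $F(t)$ is the integral of $W(u)\prod u_l^{\mu_l-1}$ over $\{u\ge0,\ \sum a_lu_l\le t\}$. The substitution $u=tu'$ gives the claim. ∎

### Proof of Lemma 2

(a) Let $c=\|b-a\|_\infty\in(0,1]$. It is attained at some index $1<j<r$. Suppose first that $b_j=a_j+c$. Since $b_1=a_1$,
$$b^{\mathsf T}s-b_j\le a^{\mathsf T}s-a_j-cs_1 .$$
Therefore
$$q_j(b,\mu)-q_j(a,\mu)\ge\Pr(0<a^{\mathsf T}s-a_j\le cs_1).$$
If instead $b_j=a_j-c$, the same argument gives
$$q_j(a,\mu)-q_j(b,\mu)\ge\Pr(-cs_1<a^{\mathsf T}s-a_j\le0).$$
The hyperplane $a^{\mathsf T}s=a_j$ passes through an interior point of $\Delta_r$. Near that point, both $s_1$ and the density are bounded below. Both probabilities are thus at least $\kappa c$.

(b) Each $F_{b,\mu}$ is an increasing homeomorphism of $[0,1]$. The fixed points of (3) are the solutions of $q(b,\mu)=\hat q$. Their middle entries lie in $(0,1)$, so by (a) there is at most one.

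The update map preserves the coordinatewise order on $\mathcal A$ and is 1-Lipschitz in $\|\cdot\|_\infty$. Its iterates from $(0,\dots,0,1)$ increase, and its iterates from $(0,1,\dots,1)$ decrease. Both sequences converge to fixed points, hence to the same one. Every other orbit lies between them. ∎

### A common reduction

Suppose two models give the same law. The marginal supports agree, so each $k_i=\tilde\phi_i^{-1}\circ\phi_i$ is a homeomorphism from $I_i$ onto $\tilde I_i$, and $k(As)$ has the law of $\tilde A\tilde s$. After changing the signs of rows of $\tilde A$, we may take every $k_i$ to be increasing. The undistorted marginal distribution functions then satisfy
$$F_i=\tilde F_i\circ k_i. \tag{5}$$

It suffices to prove that every $k_i$ is affine. Indeed, $(DA+b\mathbf 1^{\mathsf T})s$ and $\tilde A\tilde s$ then have the same law. Apply a linear form that is injective on the union of the two sets of columns. By Lemma 1(a) and (b), the knots and their exponents agree. So the columns agree, and (1) gives $\tilde\mu=\mu$. This reasoning also allows smooth positive weights.

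### Proof of Theorem 1

(a) Fix a channel, drop its index, and list the knots in increasing order. The map $k$ is a $C^\beta$ diffeomorphism, and (5) holds on a neighborhood of the closed interval $I$. Since $\beta\ge1$, composition with $k$ or $k^{-1}$ preserves $C^\alpha$ for every $\alpha<\beta$. Hence
$$\min\{\operatorname{reg}(F,t),\beta\}=\min\{\operatorname{reg}(\tilde F,k(t)),\beta\}.$$
We have $\gamma_j<\theta\le\beta$. By Lemma 1, each $k(a_j)$ is therefore a knot $\tilde a_{\pi(j)}$ with the same exponent, and $\pi$ is injective. Summing the exponents gives
$$(r-1)\theta=\sum_{j=1}^r\big(\tilde\theta-\tilde\mu_{\pi(j)}\big)\ge(r-1)\tilde\theta .$$
So $\tilde\theta\le\theta\le\beta$, and the argument applies with the two models exchanged. It follows that $\tilde r=r$ and $k(a_j)=\tilde a_j$, and (1) gives $\tilde\mu=\mu$.

Normalize both knot vectors to lie in $\mathcal A$. By (5), $q(a,\mu)=q(\tilde a,\mu)$. Lemma 2 gives $\tilde a=a$, which is automatic if $r=2$. Thus $\tilde F=F$, and the normalized $k$ is the identity.

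(b) Let $\tilde F$ correspond to $(\tilde a,\mu)$, and put $k=\tilde F^{-1}\circ F$. All interior exponents exceed $\beta$. By Lemma 1, both $F$ and $\tilde F$ are $C^\beta$ with positive derivative on their open intervals.

By Lemma 1(c), $F^{1/\gamma_1}$ and $\tilde F^{1/\gamma_1}$ extend to smooth local diffeomorphisms at the left endpoints. The same holds for $(1-F)^{1/\gamma_r}$ and $(1-\tilde F)^{1/\gamma_r}$ at the right endpoints. So $k$ is a $C^\beta$ diffeomorphism of the closed intervals, and $\tilde\phi=\phi\circ k^{-1}$ gives the required model. ∎

### Proof of Theorem 2

Suppose the columns are collinear. Then $x_i=\psi_i(a^{\mathsf T}s)$ for a single row $a$ and strictly monotone continuous functions $\psi_i$. Take any $\tilde r\ge2$, any $\tilde\mu$ and any distinct knots $\tilde a$. The choice $\tilde A=\mathbf 1\tilde a^{\mathsf T}$, $\tilde\phi_i=\psi_i\circ F^{-1}\circ\tilde F$ gives the same law, so the model is not identifiable.

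Now suppose the columns are not collinear. For each row, some other row is not an affine function of it. It therefore suffices to show that $k_1,k_2$ are affine when $M=2$.

Let $\Pi=A\Delta_r$, and let $\Sigma$ be the union of the segments joining two columns. By (A2), none of these segments is horizontal or vertical. By Fact 1, the density $p$ of $As$ is smooth off $\Sigma$ and positive on $\operatorname{int}\Pi\setminus\Sigma$. The set $\tilde\Pi=k(\Pi)$ also has interior points, so the same statements hold for the competitor.

*Step 1: each $k_i$ is smooth, with positive derivative, on $\operatorname{int}I_i$.* By (5) and Lemma 1(a), this holds outside a finite set.

Fix $t_0\in\operatorname{int}I_1$. The vertical line through $t_0$ meets $\Sigma\cup k^{-1}(\tilde\Sigma)$ in finitely many points. Choose $(t_0,y_0)\in\operatorname{int}\Pi$ outside this set, such that $k_2$ is a smooth local diffeomorphism at $y_0$. For $t\ne t_0$ near $t_0$, the change of variables formula gives
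$$k_1'(t)=\frac{p(t,y_0)}{\tilde p\big(k_1(t),k_2(y_0)\big)\,k_2'(y_0)} .$$
The right side is a smooth positive function of $(t,k_1(t))$. Since $k_1$ is continuous, it is $C^1$ across $t_0$ with positive derivative, and then smooth by induction. The same argument applies to $k_2$.

Together with (5) and Lemma 1(c) at the endpoints, this shows that at every $t_0\in I_i$,
$$|k_i(t)-k_i(t_0)|\sim c\,|t-t_0|^\rho\quad\text{for some }c,\rho>0. \tag{6}$$

*Step 2: $k$ maps each segment joining two columns onto a segment.* Let $z$ lie in the relative interior of such a segment, and suppose $k(z)\notin\tilde\Sigma$. By Step 1, $As$ then has a smooth density near $z$.

Take a smooth bump $\chi\ge0$ supported in that neighborhood, with $\chi(z)>0$. Let $\ell$ be a nonzero linear form that is constant on the segment. The image of $\chi p$ under $\ell$ has a smooth density. But Lemma 1(b), with the weight multiplied by $\chi(As)$, shows that this image has finite regularity at $\ell(z)$. This contradiction shows that $k(z)\in\tilde\Sigma$.

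The image of the open segment is thus a regular smooth curve contained in finitely many lines. Its tangent direction is continuous and takes finitely many values, so it is constant.

*Step 3: $k$ is affine on the bounding box of every nondegenerate triangle of columns.* As in [5], [6], the preservation of straight edges leads to a scaling equation. Suppose
$$g(\lambda t)=\lambda'g(t)\ \text{ on }[0,T],\qquad 0<\lambda<1,\qquad g(t)\sim ct^\rho\ \text{ as }t\downarrow0 .$$
Then $\lambda'=\lambda^\rho$, and
$$g(t)=\lim_{n\to\infty}\lambda^{-n\rho}g(\lambda^nt)=ct^\rho\quad\text{on }[0,T]. \tag{7}$$

Three vertices touch all four sides of the bounding box, so one vertex is a corner. After affine changes of each coordinate, this corner is $(0,0)$, the box is $[0,1]^2$, and $k_i(0)=0$, $k_i(1)=1$. There are two cases.

*Case 1: the other vertices are $(1,v)$ and $(u,1)$, with $0<u,v<1$.* The two sides through the origin give $k_2(vt)=k_2(v)k_1(t)$ and $k_1(ut)=k_1(u)k_2(t)$ on $[0,1]$. So $k_1(uvt)$ is a constant multiple of $k_1(t)$. By (6) and (7), $k_1(t)=k_2(t)=t^\rho$.

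The third side has slope $m<0$. At the point $(t,y)$ of that side, its image has slope $m(y/t)^{\rho-1}$. This slope is constant while $y/t$ is not, so $\rho=1$.

*Case 2: the other vertices are $(1,1)$ and $(u,v)$.* Exchanging the channels if necessary, assume $0<u<v<1$. The diagonal gives $k_1=k_2=:g$.

Apply (7) to the side from $(0,0)$ to $(u,v)$, with $\lambda=u/v$. It gives $g(t)=ct^\rho$ on $[0,v]$. Apply (7) at the opposite corner, with $\lambda=(1-v)/(1-u)$. It gives $1-g(t)=c'(1-t)^{\rho'}$ on $[u,1]$. On the overlap $(u,v)$,
$$\frac{\rho-1}{t}=\frac{g''(t)}{g'(t)}=\frac{1-\rho'}{1-t}.$$
This forces $\rho=\rho'=1$, so $g$ is affine on $[0,1]$.

Finally, apply Step 3 to a nondegenerate triangle having the two extreme columns of row $i$ among its vertices. This shows that $k_i$ is affine on all of $I_i$. ∎

### An expansion in the sparse regime

Theorem 3 needs a finer description of the singularities.

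**Lemma 3.** *Let $F$ be the distribution function of a Dirichlet mean with $r\ge3$ distinct knots. Suppose $a_j=0$ and $\gamma:=\gamma_j<1$. On each side of $0$ that meets the support, as $t\to0$,*
$$F'(t)=c_\pm|t|^{\gamma-1}\big(1+e(t)\big), \tag{8}$$
$$|F(t)-F(0)|=(c_\pm/\gamma)|t|^\gamma+b|t|+O(|t|^{1+\gamma}). \tag{9}$$
*Here $c_\pm>0$ is smooth in $\mu$. For some $\eta>0$, the function $e$ and each of its derivatives with respect to $\log|t|$ and $\mu$ are $O(|t|^\eta)$. All bounds are locally uniform in $\mu$.*

*Proof.* Write $a^{\mathsf T}s=ZT$, where $Z=1-s_j\sim\mathrm{Beta}(\gamma,\mu_j)$ and $T$ is an independent Dirichlet mean of the other knots. Zero is not a knot of $T$, so $T$ has a smooth density $g$ near $0$. In particular, $\mathbb E|T|^{-\alpha}<\infty$ for $0<\alpha<1$.

Using a cutoff, split the density of $Z$ into $z^{\gamma-1}K(z)$ and a part that vanishes near $0$. Here $K$ is smooth, vanishes for $z\ge1/2$, and has $K(0)>0$. By Fact 1, the second part contributes a density $R(t)$ that is jointly smooth in $(t,\mu)$ near $t=0$. Thus
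$$F'(t)=R(t)+|t|^{\gamma-1}\,\mathbb E\big[|T|^{-\gamma}K(t/T);\ tT>0\big].$$

Set $c_\pm=K(0)\,\mathbb E[|T|^{-\gamma};\pm T>0]$, and fix $0<\eta<1-\gamma$. On $z>0$, both $K(z)-K(0)$ and $(z\partial_z)^mK(z)$, for $m\ge1$, are $O(z^\eta)$, and so are their $\mu$-derivatives. Differentiating the expectation in $\mu$ also introduces logarithms of $|T|$ and of the Dirichlet weights. These are absorbed by Hölder's inequality, since $\gamma+\eta<1$. The term $|t|^{1-\gamma}R(t)$ and its derivatives are $O(|t|^\eta)$ as well. This proves (8).

For (9), write $\Pr(Z\le z)=K(0)z^\gamma/\gamma+J(z)$, where $|J(z)|\le C\min(z^\gamma,z^{1+\gamma})$ for all $z>0$. For $t>0$,
$$F(t)-F(0)=(c_+/\gamma)t^\gamma+\mathbb E[J(t/T);\ T>0].$$
Fix a small $\delta>0$. The event $T>\delta$ contributes $O(t^{1+\gamma})$. On $(0,\delta)$, replacing $g(\tau)$ by $g(0)$ costs at most
$$C\int_0^\delta(t/\tau)^{1+\gamma}\tau\,d\tau=O(t^{1+\gamma}).$$
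Extending the resulting integral to $(0,\infty)$ also costs $O(t^{1+\gamma})$. What remains is $t\,g(0)\int_0^\infty J(1/v)\,dv$, and this integral converges. The case $t<0$ is symmetric. ∎

### Proof of Theorem 3(a)

*Knots and levels.* Let $Q=\phi\circ F^{-1}$ and $q_j=F(a_j)$ for $j\in[r]$. By (8) and Lemma 1(a),
$$Q'(u)\asymp|u-q_j|^{p_j},\qquad p_j=1/\gamma_j-1>0,$$
where $q_j$ is the level nearest to $u$.

Write $x_{(i)}=Q(U_{(i)})$ with uniform order statistics $U_{(i)}$, and put $\delta=n/N$. By Chernoff's inequality and a union bound, with probability tending to one, all the spacings $U_{(i+n)}-U_{(i)}$ lie in $[\delta/2,2\delta]$, and both $U_{(1)}$ and $1-U_{(N)}$ are at most $\delta$. On this event,
$$D_i\asymp\delta\,\big(\delta+|U_{(i)}-q_j|\big)^{p_j}, \tag{10}$$
with $q_j$ the level nearest to $U_{(i)}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\max_i|U_{(i)}-i/N|=O_P(N^{-1/2})$.

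By (10), every flagged $U_{(i)}$ lies within $O((\log N)^{-1/p_j})$ of some $q_j$. Conversely, each $q_j$ lies within $3\delta$ of some $U_{(i)}$ with $i\le N-n$, and that index is flagged for large $N$. So, with probability tending to one, step 1 produces exactly one group for each knot.

By (10) again, the minimizer in group $j$ satisfies $|U_{(i_j)}-q_j|=O(\delta)$. Hence $\hat q_j-q_j=O_P(N^{-1/2})$ and, with probability tending to one,
$$|\hat x_j-\phi(a_j)|=O(\delta^{1/\gamma_j})\le1/N .$$

*Exponents.* The window of radius $h$ about $\hat x_j$ lies between the windows of radii $h\pm1/N$ about $\phi(a_j)$. Let $h\to0$ be deterministic, with $h\ge N^{-1/2}$. Equation (9), the assumption $\phi\in C^2$, and Chebyshev's inequality give
$$m_j(h)=c_jh^{\gamma_j}+b_jh+O_P\Big(h^{1+\gamma_j}+\sqrt{h^{\gamma_j}/N}\Big),\qquad c_j>0 .$$

Since $Nh^2m_j(h)$ is increasing in $h$, the selected bandwidth satisfies $h\asymp N^{-1/(2+\gamma_j)}$ with probability tending to one. There are boundedly many such dyadic values, so the expansion also holds at the selected one. The linear term cancels in
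$$2m_j(h)-m_j(2h)=c_j(2-2^{\gamma_j})h^{\gamma_j}\big(1+O_P(h)\big).$$
Therefore $\hat\gamma_j-\gamma_j=O_P(N^{-1/(2+\gamma_j)})$, and (1) gives the bound for $\hat\mu$.

*Coefficients and distortion.* Let $d$ be the total variation distance between $\mathrm{Dir}(\hat\mu)$ and $\mathrm{Dir}(\mu)$. Each $\mathbb E|\log s_j|$ is locally bounded in $\mu$, so $d=O(\|\hat\mu-\mu\|_\infty)$. Since $q(\hat a,\hat\mu)=\hat q$, Lemma 2 gives
$$\kappa\|\hat a-a\|_\infty\le\|\hat q-q\|_\infty+d .$$
Changing the knots from $a$ to $\hat a$ moves every quantile by at most $\|\hat a-a\|_\infty$. Also, $\inf_{(0,1)}F'>0$ by (8) and Lemma 1(a). With $G$ the distribution function of $x$, it follows that
$$\|\hat f-\phi^{-1}\|_\infty\le\|\hat a-a\|_\infty+\frac{d+\|\hat G-G\|_\infty}{\inf F'} .$$
As $\|\hat G-G\|_\infty=O_P(N^{-1/2})$, both rates follow, with $d=0$ when $\mu$ is known.

All the constants are locally uniform in $\mu$, and they depend on $\phi$ only through bounds on $\phi'$, $1/\phi'$ and $\phi''$. Changing an exponent by $O(N^{-1/3})$ changes the rate by a factor $1+o(1)$. This gives uniformity over $\mathcal P_N$. ∎

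### Proof of Theorem 3(b)

We construct two models that differ by order $\varepsilon$ and whose squared Hellinger distance is $O(\varepsilon^{2+\gamma_{\min}})$.

*Two source laws with equal levels.* Consider the continuous map $\mu'\mapsto q(a,\mu')\in\mathbb R^{r-2}$ on the sphere of radius $\varepsilon$ about $\mu$ in $\mathbb R^r$. By the Borsuk–Ulam theorem, it takes equal values at two antipodal points $\mu^0,\mu^1$.

Let $F_0,F_1$ be the corresponding distribution functions. Then $k=F_1^{-1}\circ F_0$ fixes every knot. By Fact 1, $k=\mathrm{id}+O(\varepsilon)$ in $C^2$ outside any fixed neighborhood of the knots.

*The map $k$ near a knot.* Translate the knot to $0$, fix a side, and put $z=\log|t|$. Integrating (8) gives, for $\mu'$ near $\mu$,
$$\log|F_{a,\mu'}(t)-F_{a,\mu'}(0)|=\gamma(\mu')z+\alpha(\mu')+E(z,\mu').$$
Here $\alpha$ is smooth, and $E$ and its derivatives are $O(e^{\eta z})$ as $z\to-\infty$.

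Put $\sigma=\gamma(\mu^0)/\gamma(\mu^1)=1+O(\varepsilon)$, and write $\log|k(t)|=\sigma z+\Lambda$. Then $\Lambda$ solves
$$\gamma(\mu^1)\Lambda+\alpha(\mu^1)+E(\sigma z+\Lambda,\mu^1)=\alpha(\mu^0)+E(z,\mu^0).$$
For $z$ below a fixed threshold, this equation defines a bounded function $\Lambda$ for *all* pairs $\mu^0,\mu^1$ near $\mu$. Implicit differentiation shows that its derivatives in $z$ and $\mu^1$ are bounded, because the decay of $E$ absorbs every power of $z$. Moreover, $\Lambda\equiv0$ when $\mu^1=\mu^0$. Hence $\Lambda$, $\partial_z\Lambda$ and $\partial_z^2\Lambda$ are $O(\varepsilon)$.

So the function $L(t)=\log(k(t)/t)$ satisfies
$$L(t)=(\sigma-1)\log|t|+O(\varepsilon),\qquad tL'(t)=O(\varepsilon),\qquad t^2L''(t)=O(\varepsilon). \tag{11}$$
The value of $\sigma$ is the same on both sides of the knot.

*Smoothing.* Let $\chi$ be a smooth cutoff that equals one on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Near each knot, replace $k$ by $k_*(t)=te^{L_*(t)}$, where
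$$L_*(t)=\chi(t/\varepsilon)\,(\sigma-1)\log\varepsilon+\big(1-\chi(t/\varepsilon)\big)L(t).$$
By (11), $L_*=O(\varepsilon\log(1/\varepsilon))$. Also, $tL_*'$ and $t^2L_*''$ are $O(\varepsilon)$, and they vanish for $|t|\le\varepsilon/2$. Therefore $k_*$ is a smooth diffeomorphism of $[0,1]$, with $k_*'=1+o(1)$ and $k_*''=O(1)$ uniformly.

The two models are $(\mu^0,a,k_*)$ and $(\mu^1,a,\mathrm{id})$.

*Separation.* The parameters satisfy $\|\mu^0-\mu^1\|_2=2\varepsilon$. By (1), some knot has $|\sigma-1|\ge c_1\varepsilon$. Evaluating (11) at a sufficiently small fixed distance from that knot gives, for small $\varepsilon$,
$$\|k_*^{-1}-\mathrm{id}\|_\infty=\|k_*-\mathrm{id}\|_\infty\ge c_2\varepsilon .$$

*Hellinger distance.* After applying $k_*^{-1}$ to the observation, the two densities are $F_0'=(F_1'\circ k)\,k'$ and $(F_1'\circ k_*)\,k_*'$. They coincide at distance at least $\varepsilon$ from the knots.

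By (8), $\log F_1'$ is Lipschitz as a function of $\log|t|$ on each side of a knot. Within distance $\varepsilon$ of the knot, the logarithm of the density ratio is therefore
$$O(|L_*-L|+\varepsilon)=O\big(\varepsilon(1+\log(\varepsilon/|t|))\big).$$
Substitute $|t|=\varepsilon v$. A knot with exponent $\gamma^0=\gamma_j+O(\varepsilon)$ then contributes at most
$$C\varepsilon^{2+\gamma^0}\int_0^1v^{\gamma^0-1-C\varepsilon}\big(1+\log(1/v)\big)^2\,dv=O(\varepsilon^{2+\gamma_j})$$
to the squared Hellinger distance $H^2$.

Take $\varepsilon=c_3N^{-1/(2+\gamma_{\min})}$ with $c_3$ small. For large $N$, both models lie in $\mathcal P_N$. The total variation distance between their $N$-sample laws is at most $\sqrt N\,H\le1/2$.

No estimate can be closer than half the separation to both targets. The two probabilities of an error at least that large therefore sum to at least $1/2$, so one of them is at least $1/4$. ∎
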